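# Weak Equivalence for Reweighted Horn LP<sup>MLN</sup> Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two LP<sup>MLN</sup> programs with the same rules and different weights can define the same distribution without being strongly equivalent. We determine how hard this is to recognize for propositional Horn programs with finite weights. The problem is complete for co-$\beta_2\mathrm P$, where $\beta_2\mathrm P$ is polynomial time with $O(\log^2N)$ nondeterministic bits. It is solvable in time $N^{O(\log N)}$ and, under the Exponential Time Hypothesis, not in time $N^{o(\log N)}$. The same time bounds hold for deciding whether the weights of such a program are determined by its distribution. The equivalence problem remains quasi-polynomial with positive CNF bodies and with hard rules $q\leftarrow q'$. It becomes coNP-complete with positive DNF bodies, with hard rules $q\leftarrow q',q''$, or with negation in rules that have heads.

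## 1 Introduction

LP<sup>MLN</sup> [13] attaches weights to the rules of an answer set program. A soft stable model may violate some of the rules, and its probability depends on the total weight that it violates. Lee and Luo [12] distinguish three equivalences between such programs. Weak equivalence compares distributions, structural equivalence compares soft stable models in every context, and strong equivalence compares distributions in every context. Strong equivalence implies the other two, and deciding it is coNP-complete [12, 17].

However, the two weaker relations together do not imply the strong one. For instance, take the rules $a$, $\ b$, $\ o\leftarrow a$ and $o\leftarrow b$, each with weight 1, and add either of the following columns:

$$
\begin{array}{rlcrl}
2:&p\leftarrow o &\qquad&1:&p\leftarrow o\\
1:&p\leftarrow o,a &&2:&p\leftarrow o,a\\
1:&p\leftarrow o,b &&2:&p\leftarrow o,b\\
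2:&p\leftarrow o,a,b &&1:&p\leftarrow o,a,b.
\end{array}
$$

The two programs define the same distribution, although adding the fact $o$ separates them. So when does a change of weights leave the distribution unchanged? The question matters whenever the rules are fixed and the weights are learned [14], because no amount of data can detect such a change. To our knowledge, its complexity has not been studied.

In this paper, we answer the question for propositional Horn programs with finite weights. Structural and strong equivalence are decidable in polynomial time for these programs. Weak equivalence of structurally equivalent programs is co-$\beta_2\mathrm P$-complete, so under the Exponential Time Hypothesis it is neither in P nor coNP-hard. The complete problems for $\beta_2\mathrm P$ that we know of [2, 4] have a logarithmic bound written into their statements. Here the input is just a pair of programs, and the logarithm comes from a bound on counterexamples. This resembles the position of VC dimension in the class LOGNP [15].

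Section 2 recalls the definitions. Section 3 characterizes weak equivalence in terms of least models. Section 4 gives matching lower bounds and treats identifiability of weights. Section 5 examines richer rules. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Review: Language LP<sup>MLN</sup>

The reduct $R^X$ of a formula $R$ by a set $X$ of atoms has $\bot$ in place of each maximal subformula that is false in $X$. A set is a *stable model* of a set of formulas if it is a minimal model of their reducts.

A *program* $\mathsf F$ is a finite multiset of weighted formulas $w:R$. The weight is a real number (a *soft* rule) or the symbol $\alpha$ (a *hard* rule). A program is *soft* if all its rules are. Let $\overline{\mathsf F_X}$ consist of the formulas of $\mathsf F$ that $X$ satisfies. Then $X$ is a *soft stable model*, written $X\in\mathrm{SM}[\mathsf F]$, if it is a stable model of $\overline{\mathsf F_X}$. The empty set is always one.

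Let $v_R(X)$ be 1 if $X\not\models R$ and 0 otherwise. The distribution $P_{\mathsf F}$ is obtained by normalizing

$$\exp\Big(-\sum_{w:R\in\mathsf F}w\,v_R(X)\Big)$$

over $\mathrm{SM}[\mathsf F]$ and letting $\alpha\to\infty$. All other sets have probability 0.

### 2.2 Review: Equivalences

Programs $\mathsf F$ and $\mathsf G$ are

- *weakly equivalent* if $P_{\mathsf F}=P_{\mathsf G}$;
- *structurally equivalent* if $\mathrm{SM}[\mathsf F\cup\mathsf H]=\mathrm{SM}[\mathsf G\cup\mathsf H]$ for all $\mathsf H$;
- *strongly equivalent* if $P_{\mathsf F\cup\mathsf H}=P_{\mathsf G\cup\mathsf H}$ for all $\mathsf H$.

Let $c_R$ be the total soft weight of $R$ in $\mathsf F$ minus its total soft weight in $\mathsf G$. We call $R$ *changed* if $c_R\ne0$, write $m$ for the number of changed rules, and put

$$d(X)=\sum_Rc_R\,v_R(X).$$

By definition, soft programs are weakly equivalent iff they have the same soft stable models and $d$ is constant on those models.

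A pair $\langle Y,X\rangle$ with $Y\subseteq X$ is a *soft HT model* of $\mathsf F$ if $Y\models(\overline{\mathsf F_X})^X$. We use two results of [12]. Programs are structurally equivalent iff they have the same soft HT models. Soft programs are strongly equivalent iff they are structurally equivalent and $d$ is constant on all sets of atoms.

### 2.3 Review: Limited Nondeterminism

The class $\beta_j\mathrm P$ consists of the problems accepted in polynomial time with $O(\log^jN)$ nondeterministic bits, where $N$ is the input length [4, 9]. Hardness refers to polynomial-time many-one reductions.

The Exponential Time Hypothesis (ETH) excludes time $2^{o(\nu)}$ for 3-SAT on $\nu$ variables. Its strong form (SETH) says that no $\delta>0$ allows time $O(2^{(1-\delta)\nu})$ for every fixed clause width [7, 8].

In algorithmic statements, weights are rational numbers written in binary. We write $n$ for the number of atoms and $[\,\cdot\,]$ for the 0/1 value of a condition.

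## 3 Weak Equivalence of Horn Programs

A *Horn program* consists of weighted *definite rules* $q\leftarrow B$ and *constraints* $\leftarrow B,\mathit{not}\ T$, where $B$ and $T$ are sets of atoms. We allow negation in constraints, so that every weighted clause of Markov Logic is available. Our lower bounds use no constraints.

For a rule $R$, let $B_R$ be its positive body. Let $T_R$ be $\{q\}$ for a definite rule and $T$ for a constraint. Then

$$v_R(X)=[B_R\subseteq X]\,[T_R\cap X=\emptyset].$$

Fix a program. For a set $T$ of atoms, let $M(T)$ be the least model of the definite rules whose heads are outside $T$. For a set $X$, let $\Gamma(X)$ consist of the atoms outside $X$ that are heads of definite rules whose bodies are true in $X$.

**Proposition 1.** *For any Horn program:*

*(a) $X$ is a soft stable model iff it has a derivation, that is, an ordering in which each atom is the head of a rule whose body is true in the set of earlier atoms.*

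*(b) $M(T)$ is the largest soft stable model disjoint from $T$.*

*(c) If $X$ is a soft stable model, so is $X\cup Z$ for every $Z\subseteq\Gamma(X)$. Moreover, $M(T)=X$ whenever $\Gamma(X)\subseteq T$ and $T\cap X=\emptyset$.*

*The same holds when positive bodies are arbitrary formulas built from atoms with $\wedge$ and $\vee$.*

Part (a) says that the soft stable models form an antimatroid, and (b) and (c) are standard properties of antimatroids [5, 11]. Largest members avoiding a set are also used in [18], for a different rule representation.

**Proposition 2.** *Structural equivalence and strong equivalence of soft Horn programs are decidable in polynomial time.*

**Definition 1.** REWEIGHTING is the problem of deciding whether two structurally equivalent soft Horn programs are weakly equivalent.

Any two soft weightings of the same Horn rules form an instance.

**Example 1.** Let $\mathsf F$ and $\mathsf G$ be the programs from the introduction. Only four sets violate a changed rule.

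| $X$ | Soft stable | Violated changed weight in $\mathsf F$ | In $\mathsf G$ |
|---|---|---|---|
| $\{o\}$ | No | 2 | 1 |
| $\{a,o\}$ | Yes | 3 | 3 |
| $\{b,o\}$ | Yes | 3 | 3 |
| $\{a,b,o\}$ | Yes | 6 | 6 |

Thus the programs are structurally and weakly equivalent, but not strongly equivalent.

The next theorem shows that a counterexample can always be reached by forbidding few atoms. It applies to cyclic programs and to bodies of any length.

**Theorem 1.** *Soft Horn programs with the same soft stable models are weakly equivalent iff*

$$d\big(M(T\cup K)\big)=d(\emptyset)$$

*for every $T\in\{\emptyset\}\cup\{T_R\mid R\text{ is changed}\}$ and every set $K$ of at most $\log_2(m+1)$ atoms.*

For the full Boolean cube and monomials, a logarithmic test of this kind is classical [3, 16]. Theorem 1 extends it to sums of subcube indicators on an antimatroid. Such sums are studied on the full cube in [6].

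The same test decides whether one program can replace another when the context may define only specified atoms.

**Proposition 3.** *Let $\mathsf F,\mathsf G$ be structurally equivalent soft Horn programs, let $A$ be a finite set of atoms, and let $\mathsf A=\{0:a\mid a\in A\}$. Then $P_{\mathsf F\cup\mathsf H}=P_{\mathsf G\cup\mathsf H}$ for all soft Horn programs $\mathsf H$ with heads in $A$ iff $P_{\mathsf F\cup\mathsf A}=P_{\mathsf G\cup\mathsf A}$.*

### 3.1 Reformulation Using Inclusion–Exclusion

For short bodies, Möbius inversion gives a faster test. For a soft stable model $Y$, define

$$\hat d(Y)=\sum_R\ \sum_{\substack{K\subseteq B_R\\ M(T_R\cup K)=Y}}(-1)^{|K|}c_R .$$

**Theorem 2.** *Soft Horn programs with the same soft stable models are weakly equivalent iff $\hat d(Y)=0$ for all soft stable models $Y\ne M(\emptyset)$. If $|B_R|\le b$ for all changed rules, this can be checked in time $2^bN^{O(1)}$.*

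**Example 1 Continued.** After terms with equal $K$ are collected, there remain $+1$ at $M(\{p,a,b\})$ and $-1$ at $M(\{p,a,b,o\})$. Both models are empty, so the terms cancel. Adding the fact $o$ changes the first model to $\{o\}$, and they no longer cancel.

## 4 Lower Bounds by Reduction from Circuit Satisfiability

Let $k,\ell\ge1$, and let $C$ be a circuit with inputs $y_{g,s}$, for $1\le g\le k$ and $1\le s\le\ell$. We may assume that $C$ is built from literals by AND and OR gates, each with two distinct predecessors.

Introduce an atom $b_{g,s,t}$ for the literal "$y_{g,s}=t$", an atom for each gate, and a new atom $p$. Let $o$ be the output atom. Also introduce groups of atoms $U_g=\{u_{g,i}\mid i\in\{0,1\}^\ell\}$. The rule set $\Pi_C$ consists of:

1. all facts $u_{g,i}$;
2. the rules $b_{g,s,t}\leftarrow\{u_{g,i}\mid i_s\ne t\}$;
3. the rule $h\leftarrow h_1,h_2$ for each AND gate $h$, and the rules $h\leftarrow h_1$ and $h\leftarrow h_2$ for each OR gate $h$;
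4. for each $J\subseteq\{1,\dots,k\}$, the rule $R_J$ with head $p$ and body $\{o\}\cup\bigcup_{g\in J}U_g$.

These rules are definite and acyclic. Their total size is $2^{k+\ell}$ times a polynomial in $k$, $\ell$ and $|C|$. Omitting one fact from a group selects $\ell$ input bits, a variant of the $k\log n$ encoding of [1].

Program $\mathsf F_C$ gives weight 2 to the rules $R_J$ with $|J|$ even, and $\mathsf G_C$ gives weight 2 to those with $|J|$ odd. All other weights are 1.

Call a set $\Pi$ of rules *identifiable* if distinct assignments of real weights to it always define distinct distributions.

**Lemma 1.** *The following conditions are equivalent.*

*(a) $C$ is satisfiable.*

*(b) $\mathsf F_C$ and $\mathsf G_C$ are not weakly equivalent.*

*(c) $\Pi_C$ is identifiable.*

**Theorem 3.** *REWEIGHTING is co-$\beta_2\mathrm P$-complete and is solvable in time $N^{\log_2(m+1)+O(1)}$. Hardness and the following bounds already hold for two weightings, with weights 1 and 2, of one acyclic set of definite rules.*

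*(a) Under ETH, there is no $N^{o(\log N)}$ algorithm.*

*(b) Under SETH, for fixed $k\ge2$ and $\delta>0$, there is no $O(N^{k-\delta})$ algorithm for $m=2^k$.*

*(c) For every $m=2^k$ with $k\ge1$, the bound $\lfloor\log_2(m+1)\rfloor$ in Theorem 1 cannot be lowered.*

### 4.1 Identifiability of Weights

Let $L(\Pi)$ be the space of vectors $c$ for which $\sum_{R\in\Pi}c_Rv_R$ is constant on the soft stable models. Two real weightings of $\Pi$ define the same distribution iff their difference lies in $L(\Pi)$. So $\Pi$ is identifiable iff $L(\Pi)=\{0\}$.

**Theorem 4.** *For a set $\Pi$ of Horn rules, a basis of $L(\Pi)$ can be computed in time $N^{O(\log N)}$. Identifiability is $\beta_2\mathrm P$-hard even for acyclic definite rules, and under ETH it has no $N^{o(\log N)}$ algorithm.*

## 5 Checking Weak Equivalence with Hard Rules and Nested Bodies

An *extended Horn program* may contain soft rules $q\leftarrow D$ and $\leftarrow D,\mathit{not}\ T$, where $D$ is a positive CNF, and hard rules $q\leftarrow q'$. The *clauses of* a soft rule $R$ are the clauses of $D$, viewed as sets of atoms, together with $T_R$.

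For a set $Z$ of atoms, let $Z^\uparrow$ be its closure under the hard rules. Put $T^*=\{q\mid\{q\}^\uparrow\cap T\ne\emptyset\}$.

**Theorem 5.** *Two extended Horn programs that differ only in the weights of soft rules are weakly equivalent iff $d(M(T^*))=d(\emptyset)$ for every union $T$ of at most*

$$1+\log_2(2m+1)\cdot\ln n$$

*clauses of changed rules. Hence the problem is in co-$\beta_3\mathrm P$ and is solvable in time $N^{O(\log^2N)}$.*

The factor $\ln n$ comes from a greedy covering step, as it does in work on sparse Boolean polynomials [10].

In answer set programming, a DNF body merely abbreviates several rules. Under weights, DNF bodies are the ones that make the problem coNP-hard.

**Theorem 6.** *For programs that differ only in the weights of soft rules, weak equivalence is coNP-complete if soft definite rules are supplemented by any one of the following:*

*(a) soft rules $q\leftarrow\mathit{not}\ q'$;*

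*(b) hard rules $q\leftarrow q',q''$;*

*(c) soft rules $q\leftarrow D$ with $D$ a positive DNF.*

*It is also coNP-complete for soft definite programs that are not required to be structurally equivalent.*

## 6 Conclusion

For structurally equivalent soft Horn programs, comparing weights on all interpretations takes polynomial time, whereas comparing them on the soft stable models is co-$\beta_2\mathrm P$-complete. Under ETH, the exponent $\Theta(\log N)$ is optimal both for this comparison and for identifiability.

For extended Horn programs our bounds do not meet. The problem of Theorem 5 is co-$\beta_2\mathrm P$-hard and lies in co-$\beta_3\mathrm P$, and we leave its exact complexity open.

## Appendix: Proofs

Identify a set $Z\subseteq\Gamma$ with its vector $z\in\{0,1\}^\Gamma$. Every function on this cube is given by a unique multilinear polynomial. Call a function a *spike* if it is nonzero at $\emptyset$ and zero elsewhere. A spike is a nonzero multiple of $\prod_{q\in\Gamma}(1-z_q)$, so all $2^{|\Gamma|}$ monomials occur in it.

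### Proof of Proposition 1

Let $Y\subseteq X$. For a positive formula $B$, induction gives $Y\models B^X$ iff $Y\models B$. A constraint, or a definite rule with head outside $X$, is either violated by $X$ or has a tautological reduct. Hence

$$
\langle Y,X\rangle\text{ is not a soft HT model}\iff
\text{some rule }q\leftarrow B\text{ has }Y\models B\text{ and }q\in X\setminus Y. \tag{1}
$$

So $X$ is soft stable iff it is the least model of the definite rules with heads in $X$. This gives (a).

The set $M(T)$ has a derivation and avoids $T$. By induction, every derivation that avoids $T$ stays inside $M(T)$. This gives (b).

For (c), append $Z$ to a derivation of $X$. Next, (b) gives $X\subseteq M(T)$. If the inclusion were strict, the first atom outside $X$ in a derivation of $M(T)$ would lie in $\Gamma(X)\subseteq T$, which is impossible. ∎

### Proof of Proposition 2

By (1), the soft HT models coincide if each rule $q\leftarrow B$ of either program with $q\notin B$ has a counterpart $q\leftarrow B'$ in the other with $B'\subseteq B$. The pair $\langle B,B\cup\{q\}\rangle$ shows that this condition is also necessary. It can be checked in polynomial time.

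The function $d$ is constant iff $\sum_X(d(X)-d(\emptyset))^2=0$. Expanding the square gives at most $(m+1)^2$ terms. Each is a coefficient times the number of models of a conjunction of literals, so the sum can be computed in polynomial time. ∎

### Proof of Theorem 1

Necessity follows from Proposition 1(b).

For sufficiency, suppose that the programs are not weakly equivalent, and put $f=d-d(\emptyset)$. This is a linear combination of $m+1$ terms $[B\subseteq X][T\cap X=\emptyset]$, where the constant term has $B=T=\emptyset$.

Choose an inclusion-maximal soft stable model $X$ with $f(X)\ne0$, and let $\Gamma=\Gamma(X)$. By Proposition 1(c) and maximality, $Z\mapsto f(X\cup Z)$ is a spike on $\Gamma$.

On this cube, a term vanishes identically unless $T\cap X=\emptyset$, $B\cap T=\emptyset$ and $B\subseteq X\cup\Gamma$. A surviving term becomes

$$\prod_{q\in B\cap\Gamma}z_q\prod_{q\in T\cap\Gamma}(1-z_q),$$

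which has $2^{|T\cap\Gamma|}$ monomials. The spike has $2^{|\Gamma|}$ monomials, so some surviving term satisfies $(m+1)2^{|T\cap\Gamma|}\ge2^{|\Gamma|}$.

For that term let $K=\Gamma\setminus T$. Then $|K|\le\log_2(m+1)$. The set $T\cup K$ contains $\Gamma$ and is disjoint from $X$, so $M(T\cup K)=X$ by Proposition 1(c). The test therefore fails. ∎

### Proof of Proposition 3

For necessity, take $\mathsf H=\mathsf A$. Conversely, structural equivalence and Proposition 1(a) give

$$\mathrm{SM}[\mathsf G\cup\mathsf H]=\mathrm{SM}[\mathsf F\cup\mathsf H]\subseteq\mathrm{SM}[\mathsf F\cup\mathsf A].$$

Adding the same rules to both programs does not change $d$, and $d$ is constant on the last set. ∎

### Proof of Theorem 2

Let $X$ be soft stable. Proposition 1(b) gives $[T\cap X=\emptyset]=[X\subseteq M(T)]$. By inclusion–exclusion,

$$v_R(X)=\sum_{K\subseteq B_R}(-1)^{|K|}[X\subseteq M(T_R\cup K)].$$

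Hence $d(X)=\sum_Y\hat d(Y)[X\subseteq Y]$. The matrix $[X\subseteq Y]$, indexed by the soft stable models in order of size, is unitriangular. Its column for $M(\emptyset)$ consists of ones. So $d$ is constant iff all other coefficients vanish. Computing $\hat d$ requires at most $m2^b$ least models, which are then sorted. ∎

### Proof of Lemma 1

**(a) ⇔ (b).** For these programs,

$$
d(X)=\sum_J(-1)^{|J|}v_{R_J}(X)=[o\in X]\,[p\notin X]\prod_{g=1}^k\big(1-[U_g\subseteq X]\big), \tag{2}
$$

and $d(\emptyset)=0$.

Suppose that the input $(i^1,\dots,i^k)$ satisfies $C$, and let $X=M(\{p,u_{1,i^1},\dots,u_{k,i^k}\})$. Then $b_{g,s,t}\in X$ iff $i^g_s=t$, so $X$ contains exactly the true gates. Thus $d(X)=1$.

Conversely, let $X$ be soft stable with $d(X)\ne0$. Choose $u_{g,i^g}\notin X$ for each $g$. If $b_{g,s,t}\in X$, the body of its only rule lies in $X$, so $i^g_s=t$. By induction along a derivation, every gate in $X$ is true on the input $(i^1,\dots,i^k)$. Since $o\in X$, this input satisfies $C$.

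**(c) ⇒ (b).** The two programs are distinct weightings of $\Pi_C$.

**(a) ⇒ (c).** Suppose that $f=\sum_Rc_Rv_R$ is constant on the soft stable models and $c\ne0$. Order the atoms so that body atoms precede heads. Let $q$ be the last head of a rule with a nonzero coefficient, and put

$$W(X)=\sum_{R\text{ has head }q}c_R[B_R\subseteq X].$$

We claim that $W(X)=0$ for every soft stable $X$. Let $X'$ consist of the atoms of $X$ that precede $q$. Then $X'$ is soft stable and $W(X')=W(X)$. If $q\notin\Gamma(X')$, every summand of $W(X')$ is zero. Otherwise $X'\cup\{q\}$ is soft stable. No rule with a nonzero coefficient has $q$ in its body, so $W(X')=f(X')-f(X'\cup\{q\})=0$.

We now show that all rules with head $q$ have coefficient zero, which contradicts the choice of $q$. Note that the set of all atoms is soft stable, and so is each of its initial segments.

*Case 1: $q$ has one rule.* Evaluate $W$ on the set of all atoms.

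*Case 2: $q$ is an OR gate*, with $h_1$ preceding $h_2$. Evaluate $W$ on the initial segment ending in $h_1$, and then on the set of all atoms.

*Case 3: $q=p$.* Fix a satisfying input $(i^1,\dots,i^k)$. For $I\subseteq\{1,\dots,k\}$, the model $M(\{u_{g,i^g}\mid g\notin I\})$ contains $o$, and it contains $U_g$ iff $g\in I$. So $\sum_{J\subseteq I}c_{R_J}=0$ for all $I$. Induction on $|I|$ gives $c_{R_I}=0$. ∎

### Proof of Theorem 3

By Proposition 2, valid instances can be recognized in polynomial time. By Theorem 1, inequivalence has a certificate $(T,K)$ of $O(\log^2N)$ bits, which is checked by computing one least model. Trying all certificates gives the stated running time.

For hardness, take a language in $\beta_2\mathrm P$ and an input $x$. Put $k=\lceil\log_2(|x|+2)\rceil$ and $\ell=ck$, with the constant $c$ large enough that the machine guesses at most $k\ell$ bits. Its computation on $x$ is a polynomial-size circuit $C$ in those bits. The programs $\mathsf F_C$ and $\mathsf G_C$ can be built in polynomial time. By Lemma 1, they are inequivalent iff $x$ is accepted.

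(a) For a 3-CNF on $\nu$ variables, take $k=\ell=\lceil\sqrt\nu\rceil$. Then $N=2^{\Theta(\sqrt\nu)}$, so $N^{o(\log N)}=2^{o(\nu)}$.

(b) We may assume $\delta\le1$. For a CNF of any fixed width, take $\ell=\lceil\nu/k\rceil$. The size and the construction time are at most $2^{\nu/k}\nu^{O(1)}$. The supposed algorithm would decide satisfiability in time $2^{(1-\delta/k)\nu}\nu^{O(1)}$.

(c) Let $C$ be satisfiable. By (2), a counterexample omits a fact from each of the $k$ groups. In Theorem 1 we have $T\subseteq\{p\}$, so $M(T\cup K)$ contains every fact outside $K$. Hence $|K|\ge k=\lfloor\log_2(2^k+1)\rfloor$. ∎

### Proof of Theorem 4

Apply Theorem 1 to the weightings $c$ and $0$. It shows that $L(\Pi)$ is the solution space of the equations

$$\sum_Rc_R\big(v_R(M(T\cup K))-v_R(\emptyset)\big)=0,$$

where $T\in\{\emptyset\}\cup\{T_R\mid R\in\Pi\}$ and $|K|\le\log_2(|\Pi|+1)$. There are $N^{O(\log N)}$ equations, so Gaussian elimination gives the upper bound. The lower bounds follow from Lemma 1(c), with the parameters used for Theorem 3. ∎

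### Proof of Theorem 5

We replace the count of monomials by a weighted count. The recursion below follows the canonical decision tree of a CNF, familiar from switching lemmas.

**Lemma 2.** *Suppose that a spike on $\Gamma$ is a linear combination of $r$ positive CNFs whose clauses have at most $\omega\ge1$ variables. Then $|\Gamma|\le\omega\log_2r$.*

*Proof.* Put $\lambda=2^{1/\omega}-1$. For a multilinear polynomial $f=\sum_Sf_S\prod_{q\in S}z_q$, define $\|f\|=\sum_S|f_S|\lambda^{|S|}$. This norm is multiplicative on polynomials in disjoint variables.

We show that each such CNF $D$ has $\|D\|\le1$, by induction on the number of its variables. This is clear if $D$ is constant. Otherwise choose a clause $z_1\vee\dots\vee z_j$ of $D$. Then

$$D=\sum_{i=1}^jz_i\prod_{h<i}(1-z_h)\cdot D_i,$$

where $D_i$ results from setting $z_1=\dots=z_{i-1}=0$ and $z_i=1$. By the induction hypothesis,

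$$\|D\|\le\sum_{i=1}^j\lambda(1+\lambda)^{i-1}=(1+\lambda)^j-1\le1.$$

Every monomial occurs in the spike, so it occurs in one of the $r$ CNFs with a nonzero integer coefficient. Therefore $2^{|\Gamma|/\omega}=\sum_{S\subseteq\Gamma}\lambda^{|S|}\le r$. ∎

Let $\Omega$ be the set of soft stable models that satisfy all hard rules. Since $\emptyset\in\Omega$, both distributions have support $\Omega$, and they agree iff $d$ is constant on $\Omega$.

Each $M(T^*)$ lies in $\Omega$. Indeed, let $q\leftarrow q'$ be hard and let $q'\in M(T^*)$. Then $q'\notin T^*$, so $q\notin T^*$, and hence $q\in M(T^*)$. This proves necessity.

Conversely, suppose that $f=d-d(\emptyset)$ is not zero on $\Omega$. Choose a maximal $X\in\Omega$ with $f(X)\ne0$, and let $\Gamma=\Gamma(X)$. For $Z\subseteq\Gamma$, the set $X\cup Z^\uparrow$ has a derivation and satisfies the hard rules. So $Z\mapsto f(X\cup Z^\uparrow)$ is a spike.

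A rule $R$ with positive body $D$ has $v_R=[D]-[D\wedge\bigvee T_R]$. Thus $f$ is a linear combination of $r=2m+1$ positive CNFs. Under the substitution $X\cup Z^\uparrow$, a clause $E$ that meets $X$ is true and can be dropped. A clause $E$ disjoint from $X$ becomes the clause $E^*\cap\Gamma$ in $Z$.

Let $\Gamma'\subseteq\Gamma$ be nonempty. Setting the other variables to zero leaves a spike on $\Gamma'$. It is not constant, so some remaining clause is nonempty. By Lemma 2, some clause $E$ of a changed rule is disjoint from $X$ and satisfies

$$|E^*\cap\Gamma'|\ge|\Gamma'|/\log_2r.$$

Apply this repeatedly to the part of $\Gamma$ not yet covered. After $j$ steps, at most $ne^{-j/\log_2r}$ atoms remain. So the process ends within $1+\log_2r\cdot\ln n$ steps.

Let $T$ be the union of the chosen clauses. Then $\Gamma\subseteq T^*$. Also $T^*\cap X=\emptyset$, because $X$ avoids $T$ and is closed under the hard rules. Proposition 1(c) gives $M(T^*)=X$, so the test fails. The chosen clauses can be specified with $O(\log^3N)$ bits. ∎

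### Proof of Theorem 6

In all four cases, $\emptyset$ satisfies the hard rules. So a set has positive probability iff it is soft stable and satisfies them, which a least-model computation decides. Inequivalence is certified by a set that lies in exactly one support, or that lies in both and has $d(X)\ne d(\emptyset)$. This gives membership in coNP.

For hardness, take a circuit $C$ with literal atoms $b_{s,0},b_{s,1}$, the gate rules of Section 4, output $o$, and a new atom $p$. Call a set *consistent* if it contains no pair $b_{s,0},b_{s,1}$. As in Lemma 1, a consistent soft stable model containing $o$ yields a satisfying input. For a satisfying input $y$, let $X_y$ be the set of true literals and gates. It has positive probability in each program below. Unspecified weights are 1.

(a) Add the rules $b_{s,1}$ and $b_{s,0}\leftarrow\mathit{not}\ b_{s,1}$. Give $p\leftarrow o$ weight 2 in $\mathsf F$ and weight 1 in $\mathsf G$. Every soft stable model is consistent.

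(b) Add all facts $b_{s,t}$ and the hard rules $p\leftarrow b_{s,0},b_{s,1}$. Weight $p\leftarrow o$ as in (a). Every set of positive probability that omits $p$ is consistent.

(c) Add all facts $b_{s,t}$. Give $p\leftarrow o$ and $p\leftarrow\bigvee_s(o\wedge b_{s,0}\wedge b_{s,1})$ the weights $2,1$ in $\mathsf F$ and $1,2$ in $\mathsf G$.

In each case, on the common support,

$$d(X)=[o\in X]\,[p\notin X]\,[X\text{ is consistent}].$$

So the programs are weakly equivalent iff $C$ is unsatisfiable.

For the last claim, let $\mathsf F$ consist of the gate rules, all facts $b_{s,t}$, and the soft rules $p\leftarrow b_{s,0},b_{s,1}$. Let $\mathsf G=\mathsf F\cup\{0:p\leftarrow o\}$, so that $d=0$.

If $y$ satisfies $C$, then $X_y\cup\{p\}$ is soft stable for $\mathsf G$ only. If $C$ is unsatisfiable, every initial part of a derivation that contains $o$ is inconsistent. Any use of $p\leftarrow o$ can then be replaced by a rule of $\mathsf F$. The soft stable models coincide, and the programs are weakly equivalent. ∎
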